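\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\ISP}{\hat I_{\mathsf{SP}}}

\title{Estimating Information Flow with a Single Divergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Goldfeld et al.\ that the sample propagation estimator recovers the mutual information between the input and a $d$-dimensional hidden layer of a noisy deep neural network with risk $O(c^d/\sqrt n)$. The error of each entropy estimate is a centered average of Kullback--Leibler divergences, minus one further divergence. The averaged divergences are the one-sample case of the last one, so a single bound, obtained from a pointwise variance computation, controls both parts. The proof is self-contained and yields the theorem in root-mean-square error, with a smaller constant whose order in the noise level is optimal. A variant covers entropy estimation for subgaussian distributions.
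\end{abstract}

\section{Introduction}

The mutual information $I(X;T_\ell)$ between the input of a deep neural network (DNN) and its $\ell$th layer is a common measure of what that layer retains. \citet{G19} studied it in networks whose neurons are perturbed by Gaussian noise of variance $\beta^2$, and introduced the \emph{sample propagation} (SP) estimator. Their main theorem states that, for a bounded layer of width $d$ and $n$ samples, the absolute-error risk of this estimator is at most
\begin{equation}
\frac{8c^{d}+d\log(1+\beta^{-2})}{4\sqrt n}.\label{EQ:original}
\end{equation}
The reduction of this statement to entropy estimation is brief. The difficulty is to show that the entropy of a Gaussian mixture $q$ is close to that of the mixture $\hat q_n$ built from $n$ sampled centers. That step is imported from \citet{GISIT}.

Two proofs of the entropy bound appear in \citet{G20}. The one behind the constant in \eqref{EQ:original} uses a maximal coupling to bound the entropy error by a weighted total variation distance, and then controls that distance through subgaussian moment estimates. The other, for bounded support, is the simplest earlier proof we know. It bounds $\E\chi^2(\hat q_n\|q)$ by $e^{4d/\beta^2}/n$, and passes from $\chi^2$-divergence to entropy with a separate second-moment estimate for log-densities. Its constant contains the factor $e^{2d/\beta^2}$, so for small $\beta$ it does not recover \eqref{EQ:original}. More recently, \citet[Lemmas 1 and 2]{BD26} gave a one-sided comparison of entropies in terms of $\chi^2$ in one dimension, which also needs a second moment of $\log q$. In each case, bounding a distance between the mixtures is one task and controlling the unbounded log-density is another.

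We show that the second task can be dropped. Let $g_s$ be the noise density centered at $s$, and let $S_1,\ldots,S_n$ be the sampled centers. Then
\begin{equation}
h(\hat q_n)-h(q)=\frac1n\sum_{i=1}^n\big(V_i-\E V_i\big)-D(\hat q_n\|q),\qquad V_i\triangleq D(g_{S_i}\|q).\label{EQ:identity}
\end{equation}
The key observation is that $V_1=D(\hat q_1\|q)$. A bound of the form $\E\big[D(\hat q_n\|q)^2\big]\le C/n$ therefore controls the last term and, taken at $n=1$, the variance of the sum. Such a bound follows from Jensen's inequality and the fact that all the $g_s$ lie under one integrable function.

The ingredients are classical. Identity \eqref{EQ:identity} is a form of the compensation identity of \citet{Topsoe}; the same expansion is used by \citet{BD26}, and its expectation is the bias formula in \citet[Lemma 1]{G19}. Bounding the divergence by $\chi^2$ and computing the mean of the latter is how \citet{Paninski} treats the bias of discrete entropy estimates, and \citet{G20} do this for Gaussian mixtures. The integral of the upper envelope of a family of densities goes back to \citet{Shtarkov}. The final passage from entropy to mutual information is that of \citet{G19}, and we prove it again for completeness. Our contribution is to combine these so that one estimate suffices.

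Section~\ref{SEC:prelim} fixes notation, and Section~\ref{SEC:estimation} states the results and checks that they imply the original bounds. Section~\ref{SEC:noise} shows by an example that the dependence on $\beta$ has the right order. The complete proof of the main theorem is Appendix~\ref{APP:main}.

\section{Preliminary Definitions}\label{SEC:prelim}

\textbf{Noisy DNNs:} The network has input $T_0=X\sim P_X$ and hidden layers $T_\ell=f_\ell(T_{\ell-1})+Z_\ell$. The maps $f_\ell$ are fixed and measurable, and the noises $Z_\ell\sim\mathcal N(0,\beta^2\mathrm I_{d_\ell})$, $\beta>0$, are independent of each other and of $X$. We fix one hidden layer and drop its index, so that $T=S+Z\in\mathbb R^d$ with $S=f_\ell(T_{\ell-1})$. The condition $\|f_\ell\|_\infty\le1$ means that $f_\ell$ takes values in $[-1,1]^d$. We write $\varphi_\beta$ for the density of $Z$ and $g_s(t)\triangleq\varphi_\beta(t-s)$.

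\medskip\noindent
\textbf{Information Measures:} Logarithms are natural. For densities $p,q$, set $h(q)\triangleq-\int q\log q$ and $D(p\|q)\triangleq\int p\log(p/q)\ge0$. With $\psi(x)\triangleq h(T|X=x)$, the quantity to be estimated is
\[
I(X;T)=h(T)-\E\psi(X).
\]
Every mixture below has the form $q=Q*\varphi_\beta=\int g_s\,\mathsf dQ(s)$, where $Q$ has a finite second moment. Such a $q$ is bounded, and $\log q\ge\int\log g_s\,\mathsf dQ(s)$. Hence $|\log q|$ grows at most quadratically, and all entropies and cross-entropies below converge absolutely. For a real random variable $U$, we write $\|U\|_{L^2}\triangleq(\E U^2)^{1/2}$.

\medskip\noindent
\textbf{Envelope:} Let $m(t)\triangleq\max_{s\in[-1,1]^d}g_s(t)$. This function is a product over coordinates. Each factor equals $(2\pi\beta^2)^{-1/2}$ on $[-1,1]$ and continues as half of a Gaussian density on either side. Thus
\begin{equation}
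M\triangleq\int m=\bigg(1+\frac{\sqrt{2/\pi}}{\beta}\bigg)^{d}.\label{EQ:M}
\end{equation}

\section{Mutual Information Estimation}\label{SEC:estimation}

\subsection{The Sample Propagation Estimator}

Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.) with law $P_X$. Every pass through the network uses fresh noise.

\medskip\noindent
\textbf{Unconditional Entropy:} One pass of each $X_i$ gives i.i.d.\ samples $S_1,\ldots,S_n$ from $P_S$. Set $\hat h\triangleq h\big(\frac1n\sum_{i=1}^n g_{S_i}\big)$.

\medskip\noindent
\textbf{Conditional Entropies:} Passing $X_i$ through the network $n$ times gives $S_{i,1},\ldots,S_{i,n}$, which given $X_i=x$ are i.i.d.\ from $P_{S|X=x}$. Set $\hat h_i\triangleq h\big(\frac1n\sum_{j=1}^n g_{S_{i,j}}\big)$. In the first hidden layer these samples coincide and $\hat h_i=h(Z)$.

\medskip\noindent
\textbf{Mutual Information:} The SP estimator is $\ISP\triangleq\hat h-\frac1n\sum_{i=1}^n\hat h_i$.

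\subsection{Theoretical Guarantees}

The following is Theorem 1 of \citet{G19}, strengthened to root-mean-square error and with a smaller constant.

\begin{theorem}\label{TM:main}
Suppose that $\|f_\ell\|_\infty\le1$, and let $M$ be as in \eqref{EQ:M}. For every $P_X$ and every $n\ge1$,
\[
\E\big|I(X;T)-\ISP\big|\le\big\|I(X;T)-\ISP\big\|_{L^2}\le\frac{16\sqrt{M-1}+d\log(1+\beta^{-2})}{4\sqrt n}.
\]
In particular, the risk is at most \eqref{EQ:original} whenever $c^d\ge2\sqrt M$, for instance with $c=2\big(1+\sqrt{2/\pi}/\beta\big)^{1/2}$.
\end{theorem}

The proof is in Appendix~\ref{APP:main}. For unbounded nonlinearities such as ReLU, \citet{G19} refer to an entropy bound for subgaussian distributions (their Theorem 3). Theorem~\ref{TM:main} does not depend on that bound, but identity \eqref{EQ:identity} recovers it too. Call $Q$ \emph{$K$-subgaussian} if $S\sim Q$ satisfies $\E e^{\alpha^\top(S-\E S)}\le e^{K^2\|\alpha\|^2/2}$ for all $\alpha\in\mathbb R^d$.

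\begin{theorem}\label{TM:sg}
Let $S_1,\ldots,S_n$ be i.i.d.\ from a $K$-subgaussian distribution $Q$ on $\mathbb R^d$. Then
\[
\E\bigg|h(Q*\varphi_\beta)-h\Big(\frac1n\sum_{i=1}^ng_{S_i}\Big)\bigg|\le\frac{2}{\sqrt n}\Big(1+\frac{2K^2}{\beta^2}\Big)^{d/4}.
\]
\end{theorem}

The proof is in Appendix~\ref{APP:sg}.

\begin{remark}[Comparison with the Original Constants]\label{REM:constants}
In \citet{G19}, the term $c^d$ comes from the coefficient of $n^{-1/2}$ in their Theorem 3. For $K$-subgaussian distributions whose mean has norm at most $\mu$, this coefficient is
\[
\Big(\frac{\kappa}{\beta}\Big)^{d/2}
\bigg(\frac{8\big(2\mu^4+32d^2K^4+d(d+2)\kappa^4\big)}{\beta^4}\bigg)^{1/2}
\exp\Big(\frac{3d}{16}+\frac{\mu^2}{4\kappa^2}\Big),\qquad \kappa\triangleq K+\frac{\beta}{\sqrt2}.
\]
The middle factor is at least $\sqrt6$, and $e^{3/8}>\sqrt2$. The coefficient therefore exceeds $2(1+\sqrt2K/\beta)^{d/2}$, which is at least the constant in Theorem~\ref{TM:sg}. Covering all distributions on $[-1,1]^d$ requires $K\ge1$, and then the coefficient exceeds $2\sqrt M$. So does the alternative constant $2^{d+2}\sqrt d\max\{1,\beta^{-d}\}$ of their Remark 2, which is at least $4M$. Theorem~\ref{TM:main} thus implies the original statement with either constant, for all $d$, $\beta$ and $n$. (The noise level is written $\sigma$ in that statement.)
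\end{remark}

\section{Risk and Noise Level}\label{SEC:noise}

A one-layer example, in the spirit of the bias bound of \citet[Theorem 5]{G19}, shows how the constant must grow as $\beta\to0$. Let $X$ be uniform on $[-1,1]^d$ and let $f_1$ clip each coordinate to $[-1,1]$, so that $S=X$. Since $h(T)\ge h(X)=d\log2$, we have
\[
I(X;T)=h(T)-h(Z)\ge\log N,\qquad N\triangleq\Big(\frac{2}{\pi e\beta^2}\Big)^{d/2}.
\]
On the other hand, $\ISP=\hat h-h(Z)$ is the mutual information across a Gaussian channel with at most $n$ input points, so $\ISP\le\log n$. If $N\ge e$ and $n=\lfloor N/e\rfloor$, the error is always at least one nat. Any risk bound $C/\sqrt n$ valid for all $n$ must then have $C\ge\lfloor N/e\rfloor^{1/2}$.

For fixed $d$, this lower bound has order $\beta^{-d/2}$, which matches Theorem~\ref{TM:main}. In particular, $c$ in \eqref{EQ:original} has to depend on $\beta$. The coefficient displayed in Remark~\ref{REM:constants} has the larger order $\beta^{-d/2-2}$.

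\section{Conclusions and Future Work}

The risk bound for the SP estimator follows from one identity and one divergence estimate, the latter used at sample sizes $1$ and $n$. The envelope mass $M$ plays the role that the alphabet size has in discrete entropy estimation. The resulting constant has the optimal order as $\beta\to0$ with $d$ fixed. We have not determined the best exponential rate in $d$ with $\beta$ fixed.

\appendix

\section{Proofs}

Given a distribution $Q$ and i.i.d.\ samples $S_1,\ldots,S_n$ from it, write $q\triangleq Q*\varphi_\beta$ and $\hat q_n\triangleq\frac1n\sum_{i=1}^ng_{S_i}$. Note that $\E\hat q_n(t)=q(t)>0$ for every $t$. We use the inequality
\begin{equation}
v^2\le e^v-1,\qquad v\ge0,\label{EQ:scalar}
\end{equation}
which holds because $e^v-1-v^2\ge v(1-v/2+v^2/6)\ge0$.

\subsection{Proof of Theorem~\ref{TM:main}}\label{APP:main}

\begin{lemma}\label{LEM:div}
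For every $Q$ on $[-1,1]^d$ and every $n\ge1$, we have $\E\big[D(\hat q_n\|q)^2\big]\le(M-1)/n$.
\end{lemma}

\begin{proof}
By \eqref{EQ:scalar} and then Jensen's inequality,
\[
D(\hat q_n\|q)^2\le\exp\Big(\int\hat q_n\log\frac{\hat q_n}{q}\Big)-1\le\int\frac{\hat q_n^2}{q}-1=\int\frac{(\hat q_n-q)^2}{q}.
\]
For fixed $t$, the value $\hat q_n(t)$ is an average of $n$ i.i.d.\ variables that lie in $[0,m(t)]$ and have mean $q(t)$. Its variance is thus at most $\big(m(t)q(t)-q(t)^2\big)/n$. The last integral therefore has expectation at most $\frac1n\int(m-q)=(M-1)/n$.
\end{proof}

\noindent
\textbf{Entropy:} Let $Q$ be any distribution on $[-1,1]^d$, and set $V_i=D(g_{S_i}\|q)$. Since $h(g_s)=h(Z)$ for all $s$, the cross-entropy of $\hat q_n$ and $q$ can be written in two ways:
\[
h(\hat q_n)+D(\hat q_n\|q)=-\int\hat q_n\log q=h(Z)+\frac1n\sum_{i=1}^nV_i.
\]
The middle expression has mean $h(q)$, and subtracting this mean gives \eqref{EQ:identity}. The $V_i$ are i.i.d.\ copies of $D(\hat q_1\|q)$. Applying Lemma~\ref{LEM:div} at sample sizes $1$ and $n$, we obtain
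\begin{equation}
\big\|h(\hat q_n)-h(q)\big\|_{L^2}\le\frac{\big\|D(\hat q_1\|q)\big\|_{L^2}}{\sqrt n}+\big\|D(\hat q_n\|q)\big\|_{L^2}\le2\sqrt{\frac{M-1}{n}}.\label{EQ:entropy}
\end{equation}

\noindent
\textbf{Mutual Information:} Split the error as
\[
\ISP-I(X;T)=\underbrace{\hat h-h(T)}_{(\mathrm I)}
-\underbrace{\frac1n\sum_{i=1}^n\big(\hat h_i-\psi(X_i)\big)}_{(\mathrm{II})}
-\underbrace{\frac1n\sum_{i=1}^n\big(\psi(X_i)-\E\psi(X)\big)}_{(\mathrm{III})}.
\]
Bound \eqref{EQ:entropy} applies to (I) with $Q=P_S$. Conditionally on $X_i=x$, it applies to the $i$th summand of (II) with $Q=P_{S|X=x}$. By the triangle inequality, (I) and (II) each have $L^2$ norm at most $2\sqrt{(M-1)/n}$.

For (III), every $x$ satisfies
\[
\frac d2\log(2\pi e\beta^2)\stackrel{(a)}\le\psi(x)\stackrel{(b)}\le\frac d2\log\big(2\pi e(1+\beta^2)\big).
\]
Here (a) holds because further conditioning on $S$ cannot increase entropy. Step (b) is the Gaussian maximum-entropy bound, as $\E\big[\|T\|^2\,\big|\,X=x\big]\le d(1+\beta^2)$. A random variable confined to an interval has standard deviation at most half the length of that interval. Hence (III), a centered i.i.d.\ average, has $L^2$ norm at most $d\log(1+\beta^{-2})/(4\sqrt n)$. Adding the three bounds proves the theorem.\qed

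\subsection{Proof of Theorem~\ref{TM:sg}}\label{APP:sg}

The derivation of \eqref{EQ:identity} needs only a finite second moment of $Q$. In place of the envelope, we use $\rho(t)\triangleq\big(\E g_{S_1}(t)^2\big)^{1/2}$ and $R\triangleq\int\rho$. (The quantity $2\log R$ is the order-two information of \citet{Sibson}.) We show that each of the two terms in \eqref{EQ:identity} has expected absolute value at most $R/\sqrt n$, and then bound $R$.

\medskip\noindent
\textbf{The Divergence:} Fix $t$ and let $U\triangleq\hat q_n(t)/q(t)$, which has mean one. Then
\[
\E[U\log U]\stackrel{(a)}\le\log\E U^2=\log\big(1+\var(U)\big)\stackrel{(b)}\le\sqrt{\var(U)}\le\frac{\rho(t)}{q(t)\sqrt n},
\]
where (a) is Jensen's inequality for the probability measure $U\,\mathsf d\mathbb P$, and (b) is \eqref{EQ:scalar} with $v=\sqrt{\var(U)}$. Multiplying by $q(t)$ and integrating gives $\E D(\hat q_n\|q)\le R/\sqrt n$.

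\medskip\noindent
\textbf{The Average:} Jensen's inequality gives $e^{V_1/2}\le\int g_{S_1}^{3/2}q^{-1/2}$, and Cauchy--Schwarz gives $\E g_{S_1}(t)^{3/2}\le\rho(t)\sqrt{q(t)}$. Hence $\E e^{V_1/2}\le R$. By \eqref{EQ:scalar}, $\E V_1^2\le4(R-1)\le R^2$, so the centered average has $L^2$ norm at most $R/\sqrt n$.

\medskip\noindent
\textbf{The Constant:} Translating $Q$ does not change $R$, so assume $\E S_1=0$. Put $\tau^2\triangleq\beta^2+2K^2$ and $w\triangleq2\tau^2-\beta^2=\beta^2+4K^2$. Cauchy--Schwarz and a Gaussian integral give
\[
R^2\le\int\frac{\rho^2}{\varphi_\tau}=\E\int\frac{g_{S_1}^2}{\varphi_\tau}=\Big(\frac{\tau^2}{\beta\sqrt w}\Big)^d\,\E e^{\|S_1\|^2/w}.
\]
As in \citet{HKZ}, we linearize the exponent with an independent $G\sim\mathcal N(0,\mathrm I_d)$:
\[
\E e^{\|S_1\|^2/w}=\E e^{\sqrt{2/w}\,G^\top S_1}\le\E e^{K^2\|G\|^2/w}=\Big(1-\frac{2K^2}{w}\Big)^{-d/2}=\Big(\frac{\sqrt w}{\tau}\Big)^d.
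\]
Therefore $R\le(\tau/\beta)^{d/2}=(1+2K^2/\beta^2)^{d/4}$, which completes the proof.\qed

\end{document}
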